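# A SHORT STABILITY PROOF FOR THE AVERAGED GENERALIZED SUBSPACE RULES FOR ON-LINE PCA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of Tanaka's theorem that the generalized weighted subspace rules for PCA, with or without normalization, are stable exactly where the principal components are extracted in order. As in the original work, stability refers to the averaged differential equations, the correlation matrix is positive definite with distinct eigenvalues, the weights are positive and strictly increasing, and the exponent $p$ is any real number. Both rules are written in terms of two residuals that vanish at a full-rank fixed point. The linearization is then read off as a signed sum of squares, whose signs decide stability. Rank-deficient fixed points are shown to be unstable by a scalar equation.

## 1. INTRODUCTION

Principal component analysis (PCA) seeks the leading eigenvectors of the correlation matrix $R=E[xx^T]$ of a random vector $x\in\mathbb R^N$. Throughout, $R$ has eigenvalues $\lambda_0>\dots>\lambda_{N-1}>0$ and orthonormal eigenvectors $\phi_0,\dots,\phi_{N-1}$. On-line methods estimate the first $K$ of these, $1\le K\le N$, by updating an $N\times K$ matrix as

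$$W(n+1)=W(n)+\beta_n\Delta W(n),\qquad \beta_n>0. \tag{1}$$

To separate the individual components, Oja *et al.* [1] and Xu [2] introduced a weight $D=\mathrm{diag}[d_0,\dots,d_{K-1}]$, where $0<d_0<\dots<d_{K-1}$. Tanaka [3] placed their rules in two families with a real parameter $p$. With $y=W^Tx$, they are:

- Generalized weighted subspace (GWS) rule:

$$\Delta W=xy^TD^{-p}-Wyy^TD^{1-p}. \tag{2}$$

- Generalized normalized weighted subspace (GNWS) rule:

$$\Delta W=2xy^TD^{-p}-Wyy^TD^{1-p}-xy^TW^TWD^{1-p}. \tag{3}$$

The main result of [3], its Theorem 2, is that both rules are stable at $[\phi_0,\dots,\phi_{K-1}]D^{-1/2}$ and nowhere else, the signs of the eigenvectors being arbitrary. The proof is deferred there to [4].

The closest other work concerns the Oja–Brockett flow, which is the averaged GWS rule with $p=1$ after the columns are rescaled. Yoshizawa, Helmke and Starkov [5] showed that it is a gradient flow on the whole matrix space; see also [6]. Recently, Yoshizawa [7] computed its Hessian by splitting perturbations into normal, vertical and horizontal sectors and treating the couplings between them. In [8], he obtained the global minima from von Neumann's trace inequality, as well as the indices and linearized spectra of all real fixed points. These analyses give more information about that flow than stability requires. (We rely on the summaries in [7, 8], and [4] was not available for a line-by-line comparison.)

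In this paper, one identity settles all full-rank fixed points, for both rules and every $p$. No potential function, trace inequality, sector decomposition or characteristic polynomial is needed. Several ingredients are borrowed. The product of an eigenvalue gap and a weight gap, and the use of a plane rotation to detect a wrong ordering, go back to Brockett [9]. Symmetry in a weighted inner product is the local form of the gradient structure in [5], and its insensitivity to a positive gain is well known (see, e.g., [10, Lemma 5]). The commutation argument for the fixed points is also standard. The contribution here is the residual form (6) and the resulting identity (11), which we have not seen elsewhere.

Firstly, we determine all fixed points. Secondly, we prove the stability theorem. Finally, a toy example illustrates the identity.

## 2. THE GENERALIZED RULES AND THEIR STABILITY

As in [3], the rules are studied through the ordinary differential equations (ODEs) obtained by replacing $xx^T$ with $R$. Put $C=D^{-1}=\mathrm{diag}[c_0,\dots,c_{K-1}]$. Both ODEs, (12) and (13) of [3], have the form

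$$\frac{dW}{dt}=F(W)D^{1-p},\qquad F(W)=RWC-WW^TRW-\alpha RW(W^TW-C), \tag{4}$$

with $\alpha=0$ for the GWS rule and $\alpha=1$ for the GNWS rule. (The factor 2 in (3) appears in the ODE (13) of [3] but not in its rule (11). Omitting it only rescales $W$ by $1/\sqrt2$ and time by a constant.)

For any diagonal $K\times K$ matrix $M$, define the residuals

$$G=RW-WM,\qquad H=W^TW-C. \tag{5}$$

Substituting $RW=G+WM$ in the first two terms of $F$, and using $MC=CM$, we obtain

$$F(W)=GC-WW^TG-WHM-\alpha RWH. \tag{6}$$

We begin with the fixed points. Theorem 1 of [3] lists those of full rank, but the "only if" part of the stability theorem requires all of them.

**Theorem 1** *Let $\alpha\in\{0,1\}$. Then $W$ is a fixed point of (4) if and only if each column $w_j$ is either zero or $\pm d_j^{-1/2}\phi_i$ for some $i$, with no $\phi_i$ used twice.*

*Proof.* For such a $W$, we have $WH=0$, and $G=0$ for a suitable $M$. Hence $F(W)=0$ by (6).

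Conversely, let $F(W)=0$, and put $A=W^TRW$ and $B=W^TW$. Note that $a_{jj}>0$ whenever $w_j\neq0$. We use the following fact: if $X$ and $XC$ are both symmetric, then $x_{ij}(c_i-c_j)=0$, so $X$ is diagonal.

Let $\alpha=0$, so that $RWC=WA$. Multiplying on the left by $W^TR$ gives $(W^TR^2W)C=A^2$. By the fact, $W^TR^2W$ is diagonal. Hence so is $A^2$, and so is its unique positive semidefinite square root $A$. The $j$th column of $RWC=WA$ now reads $c_jRw_j=a_{jj}w_j$. A nonzero $w_j$ is therefore an eigenvector, and the inner product with $w_j$ gives $\|w_j\|^2=c_j$. No two nonzero columns are parallel, because $A$ is diagonal.

Let $\alpha=1$. Then $W^TF(W)=0$ reads $2AC=AB+BA$. By the fact, $A$ is diagonal, so $(a_{ii}+a_{jj})b_{ij}=2a_{ii}c_i\delta_{ij}$. Thus the $i$th row of $H=B-C$ vanishes whenever $w_i\ne0$, which gives $WH=0$. The last term of $F$ in (4) disappears, and the case $\alpha=0$ applies. ∎

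### 2.1. Stability of the Fixed Points

The main result is as follows.

**Theorem 2** *Let $R$ and $D$ be as in Section 1, let $\alpha\in\{0,1\}$, and let $p$ be real. The fixed points*

$$[\pm\phi_0,\dots,\pm\phi_{K-1}]\,D^{-1/2} \tag{7}$$

*of (4) are locally exponentially stable. Every other fixed point is unstable in the sense of Lyapunov.*

We use Lyapunov's linearization theorem [11, Theorem 4.7 and Corollary 4.3]. It states that a fixed point of a continuously differentiable ODE is locally exponentially stable if all eigenvalues of the Jacobian have negative real part, and unstable if one has positive real part.

*Proof.* Let $\bar W$ be a fixed point, and let $L$ be the Jacobian of (4) at $\bar W$.

*Step 1: a zero column.* Suppose that $\bar w_j=0$. By Theorem 1, some unit eigenvector $\phi$, with eigenvalue $\lambda$, is orthogonal to all columns of $\bar W$. Let $E$ have $\phi$ as its $j$th column and zeros elsewhere. On the line $W=\bar W+zE$, the matrix $H$ is diagonal and $G=0$ for a suitable $M$. So (6) gives

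$$F(W)=-(1+\alpha)RWH=(1+\alpha)\lambda(c_j-z^2)\,zE .$$

Hence $E$ is an eigenvector of $L$ with eigenvalue $(1+\alpha)\lambda d_j^{-p}>0$, and $\bar W$ is unstable.

*Step 2: the identity.* From now on, $\bar W$ has no zero column. By Theorem 1, its normalized columns extend to an orthonormal eigenbasis $u_0,\dots,u_{N-1}$, with $Ru_i=\mu_iu_i$. Put $s_i=d_i^{-1/2}$ for $i<K$ and $s_i=0$ for $i\ge K$. In this basis, $R=\mathrm{diag}[\mu_i]$, the entries of $\bar W$ are $s_j\delta_{ij}$, and $\bar W\bar W^T=\mathrm{diag}[s_i^2]$. Note that

$$s_j>s_i\quad\text{whenever } j<K \text{ and } j<i. \tag{8}$$

Take $M=\mathrm{diag}[\mu_0,\dots,\mu_{K-1}]$. At $W=\bar W+E$, the residuals are

$$G_{ij}=(\mu_i-\mu_j)e_{ij},\qquad H=S(E)+E^TE,\qquad\text{where } S(E)=\bar W^TE+E^T\bar W .$$

Every term of (6) contains a residual, which is $O(\|E\|)$. To first order, the remaining factors $W$ may therefore be replaced by $\bar W$. This gives

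$$(LE)_{ij}=-d_j^{1-p}\Big[(\mu_i-\mu_j)(s_i^2-s_j^2)\,e_{ij}+(\alpha\mu_i+\mu_j)\big(\bar WS(E)\big)_{ij}\Big]. \tag{9}$$

We absorb the positive factors into an inner product. With sums over $0\le i<N$ and $0\le j<K$, define

$$\langle E,Y\rangle=\sum_{i,j}\frac{d_j^{\,p-1}e_{ij}y_{ij}}{\alpha\mu_i+\mu_j},\qquad g_{ij}=\frac{(\mu_i-\mu_j)(s_i^2-s_j^2)}{\alpha\mu_i+\mu_j}. \tag{10}$$

Since $S(E)$ is symmetric, $\mathrm{tr}[Y^T\bar WS(E)]=\frac12\mathrm{tr}[S(E)S(Y)]$. Therefore (9) yields

$$-\langle LE,Y\rangle=\sum_{i,j}g_{ij}e_{ij}y_{ij}+\tfrac12\,\mathrm{tr}\big[S(E)S(Y)\big]. \tag{11}$$

The right side is symmetric in $E$ and $Y$, so $L$ is self-adjoint. Its eigenvalues are thus real, and the largest is the maximum of $-q(E)/\langle E,E\rangle$ over $E\neq0$, where

$$q(E)=\sum_{i,j}g_{ij}e_{ij}^2+\tfrac12\|S(E)\|_F^2 \tag{12}$$

and $\|\cdot\|_F$ is the Frobenius norm.

*Step 3: the signs.* Suppose that $\bar W$ is of the form (7). Then $\mu_j>\mu_i$ whenever $j<K$ and $j<i$. By (8), every $g_{ij}$ in (12) with $i\neq j$ is positive, while $g_{jj}=0$. So $q(E)\ge0$. Equality forces $e_{ij}=0$ for $i\ne j$ and $S(E)_{jj}=2s_je_{jj}=0$, that is, $E=0$. All eigenvalues of $L$ are negative, and $\bar W$ is exponentially stable.

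Otherwise, let $j<K$ be the first index with $\mu_j\ne\lambda_j$. Then $\mu_i=\lambda_j>\mu_j$ for some $i>j$, so $g_{ij}$ and $g_{ji}$ are negative by (8). Take the infinitesimal rotation $E=\Omega\bar W$, where $\Omega=u_iu_j^T-u_ju_i^T$. Since $\Omega$ is skew-symmetric, $S(E)=0$. The only nonzero entries of $E$ are $e_{ij}=s_j$ and, if $i<K$, $e_{ji}=-s_i$. Hence

$$q(E)=g_{ij}s_j^2+g_{ji}s_i^2<0 .$$

So $L$ has a positive eigenvalue, and $\bar W$ is unstable. ∎

## 3. NUMERICAL EXAMPLE

The following example, which is not needed for the proof, can be checked by hand. Take $N=K=2$, $R=\mathrm{diag}[2,1]$ and $D=\mathrm{diag}[1/4,1]$, with Oja's weighted rule ($\alpha=p=0$). Then $(s_0,s_1)=(2,1)$. Consider perturbations whose only nonzero entries, in the basis of Step 2, are $e_{01}=a$ and $e_{10}=b$.

At the principal fixed point, $(\mu_0,\mu_1)=(2,1)$. The Jacobian on $(a,b)$ and the form (12) are

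$$L=\begin{bmatrix}-7&-2\\-1&-5/4\end{bmatrix},\qquad q=3a^2+\tfrac32b^2+(2a+b)^2 .$$

The matrix is not symmetric, but it becomes so when its rows are multiplied by the weights $1$ and $2$ from (10). The form is visibly positive definite.

When the two eigenvectors are exchanged, $(\mu_0,\mu_1)=(1,2)$, and

$$L=\begin{bmatrix}-5&-4\\-1/2&1/2\end{bmatrix},\qquad q=-\tfrac32a^2-3b^2+(2a+b)^2 .$$

The rotation $(a,b)=(-1,2)$ annihilates the last square and gives $q=-27/2$, so this point is unstable.

## 4. CONCLUSIONS

The stability theorem of [3] has been proved for the averaged GWS and GNWS rules, for every real $p$, under the original assumptions on $R$ and $D$. At a full-rank fixed point, the form (12) consists of a term that compares the order of the eigenvalues with that of the weights, and a nonnegative term that penalizes loss of the normalization $W^TW=D^{-1}$. The exponent $p$ enters only through the inner product, and the choice of rule only through positive denominators. This explains why all of the rules have the same stable points. Convergence of the stochastic recursion (1) requires further conditions on the data and on $\beta_n$, and is not claimed here.
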